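# A Little Noise Stabilizes Impossibility: Approximate Rating Impossibility for Noisy SGD on Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained by stochastic gradient descent (SGD) from an isotropic Gaussian initialization rates two inputs identically, in distribution, when an orthogonal symmetry $T$ of the training set maps one to the other. Glickman proved an approximate version for zero initialization: the ratings differ by at most $C_k\|T^\top T-I\|_F$ after $k$ steps, where $C_k$ grows exponentially in $k$. We show that exponential growth is unavoidable for noiseless training, even from a Gaussian initialization, and that Gaussian noise in the updates removes it.

For any factorizable model with a nonnegative loss, bounded Hessians and bounded minibatch error, noisy SGD with Gaussian initialization and small decreasing steps $\theta_i=O(i^{-1/2})$ gives ratings within total variation distance $O(\|T^\top T-I\|\sqrt{\log k})$. No convexity or mixing is assumed, and $T$ may permute the training data. For steps proportional to $i^{-1/2}$, we prove a worst-case lower bound that matches jointly in the distance from orthogonality, the number of parameters and the number of steps. Under the same assumptions, a noisy one-hot encoding with small noise level $s$ requires $\exp(\Omega(s^{-2}))$ steps to separate the held-out words YY and YZ, even if both letters occur in other training words.

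# Chapter 1. Introduction

Neural networks solve many hard problems, yet they can miss rules that people find obvious. Someone who is told that AA and BB are good words, while AB and CA are bad, will guess that YY is good and YZ is bad. A network often will not [13]. Rules of this kind are called *identity effects*.

Brugiapaglia, Liu and Tupper [4] explained the failure by symmetry. With one-hot letters, an orthogonal map exchanges YY and YZ while preserving the training set, and SGD is blind to that map. Perturbing the encoding destroys the orthogonality. Glickman [11] asked how much of the obstruction survives, and bounded the gap between the ratings by a multiple of the distance from orthogonality.

The multiple is exponential in the number of steps. At distance $\varepsilon$ from orthogonality, the bound is therefore informative for only $O(\log(1/\varepsilon))$ steps. The size of this constant and the case of random initialization are the first two open problems of [11, Section 4.1].

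## 1.1 Objectives

We address both problems, and the answer depends on whether the updates contain noise.

1. **With Gaussian noise, the growth is at most $\sqrt{\log k}$.** This holds for smooth nonnegative losses, Gaussian initialization and steps $O(i^{-1/2})$, under Assumptions (A1) and (A2) below (Theorem 3.5). Impossibility then lasts for $\exp(\Omega(\varepsilon^{-2}))$ steps.
2. **This rate is optimal.** For $p\ge3$ parameters, large $k$ and steps proportional to $i^{-1/2}$, some model attains order $\min\{1,\varepsilon\sqrt{p\log k}\}$, matching the upper bound (Theorem 3.9).
3. **Without noise, exponential growth is necessary.** With a constant step size, a smooth three-parameter model separates the two inputs in $O(\log(1/\varepsilon))$ steps, from zero or small Gaussian initialization (Theorem 3.11).

The first result concerns SGD with added noise, and it compares distributions of ratings rather than ratings within one run. The third shows that the noise cannot be dispensed with.

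## 1.2 Outline

Chapter 2 fixes the setting and reviews earlier work. Chapter 3 proves the upper bound, applies it to noisy one-hot encodings, and proves the lower bounds. Chapter 4 lists what remains open.

# Chapter 2. Background

Section 2.1 collects notation and standard facts. Section 2.2 describes the learner, and Section 2.3 reviews the literature.

## 2.1 Basic Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $\xi$ denotes a standard Gaussian vector independent of the variables introduced before it. For random vectors, $H$ is differential entropy, $\mathrm{KL}$ is the relative entropy of the laws, and $\mathrm{TV}(X,Y)=\sup_A|P(X\in A)-P(Y\in A)|$.

We use the data processing inequality and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [6]. We also use the Donsker–Varadhan formula [10],
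$$\mathrm{KL}(X\,\|\,Y)=\sup_\varphi\big\{\mathbb E\varphi(X)-\log\mathbb E e^{\varphi(Y)}\big\}.\tag{2.1}$$
By approximation, it suffices to take bounded smooth $\varphi$ with bounded derivatives.

Call $X$ *regular* if $X=X_0+\sqrt a\,\xi$, where $a>0$ and $X_0$ has finite moments of all orders. Its *score* $s_X$ is the gradient of its log-density, evaluated at $X$. It equals $-a^{-1/2}\mathbb E[\xi\mid X]$. Gaussian integration by parts gives
$$\mathbb E\operatorname{div}f(X)=-\mathbb E\langle s_X,f(X)\rangle\tag{2.2}$$
for every $C^1$ field $f$ such that $f$ and its Jacobian $Df$ grow at most polynomially. If $Y$ is $X$ plus an independent Gaussian, then $s_Y=\mathbb E[s_X\mid Y]$. Finally, de Bruijn's identity [6] states that $X_u=X_0+\sqrt{2u}\,\xi$ satisfies
$$\frac{d}{du}H(X_u)=\mathbb E|s_{X_u}|^2\qquad(u>0).\tag{2.3}$$

## 2.2 The Setting

A dataset $D$ is a finite multiset of pairs $(w,r)$, with word $w\in\mathbb R^d$ and rating $r$. A *factorizable* model rates $w$ by $\Phi(B,Cw)$, where $\Phi$ is measurable, $C$ is the first weight matrix, and $B$ holds the other parameters. We write $\Theta=(B,C)\in\mathbb R^p$. The loss is
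$$F_D(\Theta)=\frac1{|D|}\sum_{(w,r)\in D}\ell\big(\Phi(B,Cw),r\big)+\mathcal R(B).$$

Noisy SGD, also called stochastic gradient Langevin dynamics [17], is the iteration
$$\Theta_{i+1}=\Theta_i-\theta_i\nabla F_{D_i}(\Theta_i)+\sqrt{2\theta_i/\beta}\;\xi_i,\qquad 0\le i<k.\tag{2.4}$$
The batches $D_i$ are independent uniform samples of a fixed size from $D$, and full batches are allowed. Larger $\beta\in(0,\infty)$ means less noise. The learner is $L(D,w)=\Phi(B_k,C_kw)$. We make two assumptions.

- **(A1)** $F_D\ge0$. Every batch loss is $C^2$, with $\|\nabla^2F_{D_i}\|\le\Lambda$ and $|\nabla F_{D_i}-\nabla F_D|\le\nu$ everywhere, where $\Lambda>0$.
- **(A2)** $\Theta_0\sim\mathcal N(0,\sigma^2I_p)$ with $\sigma>0$. The steps are positive and nonincreasing, with $\theta_0\le\min\{1/(2\Lambda),\beta\sigma^2\}$.

For full batches, $\nu=0$. The gradient itself need not be bounded.

A linear map $\tau(w)=Tw$ acts on a dataset by transforming its words and keeping their ratings. Its *distance from orthogonality* is
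$$\varepsilon=\|T^\top T-I\|\le\|T^\top T-I\|_F.$$

## 2.3 Identity Effects: Literature Review

For orthogonal $T$ with $\tau(D)=D$, and a $T$-invariant initialization, [4, Theorems 1 and 4] show that SGD gives $L(D,\tau(w))$ and $L(D,w)$ the same law. Related arguments from exact symmetry apply to graph networks [9], template tasks [3] and noisy gradient descent [1]. The approximate result closest to ours is the following.

**Theorem 2.1** ([11, Theorem 3.4]). *Let $\tau(D)=D$. Suppose that the model is Lipschitz and that the loss has bounded first and second derivatives. Then noiseless SGD, started at zero with steps at most $\theta_{\max}$, satisfies*
$$|L(D,\tau(w))-L(D,w)|\le M_1\theta_{\max}\sum_{j=0}^k(1+M_2\theta_{\max})^j\,\|T^\top T-I\|_F,$$
*where $M_1$ and $M_2$ depend on the Lipschitz and derivative bounds.*

Its proof observes that training on $\tau(D)$ amounts to training on $D$ with the preconditioner $T^\top T$. We keep this observation, but compare laws instead of trajectories.

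The guiding idea comes from stochastic thermodynamics. In continuous time, the response of a system to a change of mobility is controlled by its entropy production [5, 8, 15]. We need a finite, discrete-time form of this principle, for matrix perturbations and minibatch gradients.

Several tools come from the analysis of sampling. The splitting of a Langevin step into a gradient step and a heat flow is studied in [18]. Relative Fisher information is bounded along an interpolation of the iterates in [2], and Fisher information at the iterates is estimated in [14]. The fact that Gaussian noise hides minibatch noise to first order is from [7, Lemma 2]. The product of $\beta$ and the initial loss also governs the time-independent generalization bound of [12].

# Chapter 3. Approximate Impossibility With and Without Noise

Section 3.1 proves the main theorem, and Section 3.2 applies it to noisy one-hot encodings. Section 3.3 establishes sharpness, and Section 3.4 treats noiseless training.

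## 3.1 Theoretical Analysis

Assume (A1) and (A2) throughout this section. We absorb $\beta$ by setting
$$U=\beta F_D,\qquad U_i=\beta F_{D_i},\qquad h_i=\theta_i/\beta,\qquad\lambda=\beta\Lambda,\qquad\kappa=\beta\nu.$$
Then $\mathbb EU_i=U$, $h_i\lambda\le\frac12$ and $h_0\le\sigma^2$. For a symmetric $p\times p$ matrix $Q=I+E$ with $\|E\|\le\varepsilon\le\frac14$, consider the two chains
$$\begin{aligned}
z_{i+1}&=z_i-h_i\nabla U_i(z_i)+\sqrt{2h_i}\,\xi_i,& z_0&\sim\mathcal N(0,\sigma^2I),\\
z'_{i+1}&=z'_i-h_iQ\nabla U_i(z'_i)+\sqrt{2h_i}\,Q^{1/2}\xi_i,& z'_0&\sim\mathcal N(0,\sigma^2Q).
\end{aligned}\tag{3.1}$$
The first chain is (2.4), and each $z_i$ is regular.

**Definition 3.1.** For regular $X$, the *free energy* and the *relative Fisher information* are
$$\mathcal E(X)=\mathbb EU(X)-H(X),\qquad J(X)=\mathbb E|s_X+\nabla U(X)|^2.$$
We also put $c(X)=\mathbb E|\nabla U(X)|^2$ and $q(X)=c(X)-\mathbb E\Delta U(X)$. A subscript $i$ means evaluation at $z_i$.

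By (2.2) and $|\Delta U|\le\lambda p$,
$$J(X)=\mathbb E|s_X|^2+c(X)-2\mathbb E\Delta U(X),\qquad\text{so}\qquad \mathbb E|s_X|^2+c(X)\le J(X)+2\lambda p.\tag{3.2}$$

We first show that one step separates the chains by about $\varepsilon^2h_iJ_i$ in relative entropy. We then bound $\sum h_iJ_i$ by the total drop in free energy.

**Proposition 3.2** (One-Step Comparison). *For $0\le i<k$,*
$$\mathrm{KL}(z_{i+1}\|z'_{i+1})\le\mathrm{KL}(z_i\|z'_i)+3\varepsilon^2h_iJ_i+5\varepsilon^2h_i^2(\lambda^2p+\kappa^4).$$

*Proof.* Write $h=h_i$, $X=z_i$, $g=\nabla U_i(X)$ and $R=I+2E\succeq\frac12I$. For $r\in[0,1]$, let
$$A_r=I+(1-r)E,\qquad\sigma_r^2=h(1+r),\qquad y_r=X-hA_rg+\sigma_r\xi.$$
Then $y_1$ has the law of $z_{i+1}$. Let $y_0'=z_i'-hQ\nabla U_i(z_i')+\sqrt h\,\xi$. The same Markov kernel produces $y_0$ from $z_i$ and $y_0'$ from $z_i'$, so $\mathrm{KL}(y_0\|y_0')\le\mathrm{KL}(z_i\|z_i')$.

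Fix a test function $\varphi$ as in (2.1), and define
$$u_r(y)=\log\mathbb E\exp\varphi\big(y+\sqrt{h(1-r)}\,R^{1/2}\xi\big).$$
This function is bounded and has bounded derivatives. It satisfies $u_1=\varphi$ and
$$\partial_ru_r=-\tfrac h2\big(\operatorname{tr}(R\nabla^2u_r)+\langle\nabla u_r,R\nabla u_r\rangle\big).$$
Since $hI+hR=2hQ$, we have $\mathbb Ee^{\varphi(z'_{i+1})}=\mathbb Ee^{u_0(y_0')}$. Applying (2.1) to $u_0$ gives
$$\mathbb E\varphi(z_{i+1})-\log\mathbb Ee^{\varphi(z'_{i+1})}\le\mathrm{KL}(z_i\|z_i')+\int_0^1\frac d{dr}\mathbb Eu_r(y_r)\,dr.\tag{3.3}$$

Put $f=E\nabla u_r$. Differentiating, and integrating by parts in $\xi$, we obtain
$$\frac d{dr}\mathbb Eu_r(y_r)=h\,\mathbb E\Big[-\operatorname{div}f+\langle g,f\rangle-\tfrac12\langle\nabla u_r,R\nabla u_r\rangle\Big],\tag{3.4}$$
where $f$ and $u_r$ are evaluated at $y_r$.

To handle the divergence, let $M=hA_r\nabla^2U_i(X)$. With the batch and $\xi$ fixed, the Jacobian of $y_r$ with respect to $X$ is $I-M$. We apply (2.2) in $X$, and separately integrate by parts in $\xi$:
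$$\mathbb E\operatorname{tr}\big(Df\,(I-M)\big)=-\mathbb E\langle s_X,f\rangle,\qquad\mathbb E\operatorname{tr}(Df\,M)=\sigma_r^{-1}\mathbb E\langle M^\top\xi,f\rangle.$$
Hence the first two terms in (3.4) have expectation $\mathbb E\langle Z,f\rangle$, where
$$Z=\big(s_X+\nabla U(X)\big)+N-\sigma_r^{-1}M^\top\xi,\qquad N=g-\nabla U(X).$$
Since $f$ is evaluated at $y_r$, we may replace $Z$ by $\bar Z=\mathbb E[Z\mid y_r]$. Therefore
$$\frac d{dr}\mathbb Eu_r(y_r)\le h\,\mathbb E\Big[\varepsilon|\bar Z||\nabla u_r|-\tfrac14|\nabla u_r|^2\Big]\le h\varepsilon^2\,\mathbb E|\bar Z|^2.\tag{3.5}$$

The first part of $Z$ has second moment $J_i$. Because $\|A_r\|\le\frac54$ and $\sigma_r^2\ge h$, the third has second moment $\sigma_r^{-2}\mathbb E\|M\|_F^2\le\frac{25}{16}h\lambda^2p$.

For the second part, note that $|N|\le\kappa$ and $\mathbb E[N\mid X]=0$. Given $X$, the vector $y_r$ is a constant plus $-hA_rN+\sigma_r\xi$. The conditional mutual information thus satisfies
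$$\mathcal I(N;y_r\mid X)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(-hA_rN,\sigma_r^2I)\,\|\,\mathcal N(0,\sigma_r^2I)\big)\le\tfrac{25}{32}h\kappa^2.$$
Pinsker's inequality, applied to the laws of $N$ given $(X,y_r)$ and given $X$, yields
$$\mathbb E\big|\mathbb E[N\mid y_r]\big|^2\le\mathbb E\big|\mathbb E[N\mid X,y_r]\big|^2\le2\kappa^2\,\mathcal I(N;y_r\mid X)\le\tfrac{25}{16}h\kappa^4.$$

Altogether, $\mathbb E|\bar Z|^2\le3J_i+5h(\lambda^2p+\kappa^4)$. Insert this in (3.5) and (3.3), and take the supremum over $\varphi$. □

The next lemma will let us pair the noise of one step with the gradient move of the following step.

**Lemma 3.3.** *Let $X$ be regular and $Y=X+\sqrt{2r}\,\xi$, where $0\le r\le1/\lambda$. Then*
$$\mathbb E|s_X|^2-\mathbb E\Delta U(X)\ge\tfrac12J(Y)-q(Y)-2r\lambda^2p.$$

*Proof.* Write $s=s_X$, $a=\nabla U(X)$ and $b=\nabla U(Y)$. By (2.2), $\mathbb E\Delta U(X)=-\mathbb E\langle s,a\rangle$ and $\mathbb E\Delta U(Y)=-\mathbb E\langle s,b\rangle$. Hence
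$$\begin{aligned}
\mathbb E|s|^2-\mathbb E\Delta U(X)+q(Y)&=\tfrac12\mathbb E|s+a|^2+\tfrac12\mathbb E|s+b|^2+\tfrac12\mathbb E\big(|b|^2-|a|^2\big)\\
&\ge\tfrac12J(X)+\tfrac12J(Y)+\mathbb E\langle a,b-a\rangle.
\end{aligned}\tag{3.6}$$
The inequality uses $\mathbb E[s+b\mid Y]=s_Y+\nabla U(Y)$.

Let $M_u(x)=\mathbb E\nabla^2U(x+\sqrt{2u}\,\xi)$. For $u>0$ this symmetric matrix field is smooth, has norm at most $\lambda$, and has derivatives of size $O(u^{-1/2})$. The heat equation gives $\mathbb E[b-a\mid X]=\int_0^r\operatorname{div}M_u(X)\,du$, with the divergence taken row by row. Apply (2.2) to the field $M_u\nabla U$, and then use (3.2):
$$\begin{aligned}
\mathbb E\langle a,\operatorname{div}M_u(X)\rangle&=-\mathbb E\langle s,M_u(X)a\rangle-\mathbb E\operatorname{tr}\big(M_u(X)\nabla^2U(X)\big)\\
&\ge-\tfrac\lambda2\,\mathbb E\big(|s|^2+|a|^2\big)-\lambda^2p\;\ge\;-\tfrac\lambda2J(X)-2\lambda^2p.
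\end{aligned}$$
Since $r\lambda\le1$, integration gives $\mathbb E\langle a,b-a\rangle\ge-\frac12J(X)-2r\lambda^2p$. Substituting this in (3.6) proves the lemma. □

**Proposition 3.4** (Total Dissipation). *We have*
$$\sum_{i<k}h_iJ_i\le4(\mathcal E_0-\mathcal E_k)+4p+13(\lambda^2p+\kappa^4)\sum_{i<k}h_i^2.$$

*Proof.* Fix $i$. Let $X_0=z_i-h_i\nabla U_i(z_i)$ and $X_u=X_0+\sqrt{2u}\,\xi$, so that $X_{h_i}$ has the law of $z_{i+1}$.

*The gradient move.* For each batch, the map $x\mapsto x-h_i\nabla U_i(x)$ is a $C^1$ diffeomorphism, because $h_i\lambda\le\frac12$. Conditioning on the batch cannot increase entropy, and $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$. So
$$H(X_0)\ge H(z_i)+\mathbb E\log\det\big(I-h_i\nabla^2U_i(z_i)\big)\ge H(z_i)-h_i\mathbb E\Delta U(z_i)-h_i^2\lambda^2p.$$
Taylor's formula gives
$$\mathbb EU(X_0)\le\mathbb EU(z_i)-h_ic_i+\tfrac12\lambda h_i^2(c_i+\kappa^2).\tag{3.7}$$
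Thus $\mathcal E(X_0)=\mathbb EU(X_0)-H(X_0)$ is finite, and
$$\mathcal E_i-\mathcal E(X_0)\ge h_iq_i-h_i^2\lambda^2p-\tfrac12\lambda h_i^2(c_i+\kappa^2).\tag{3.8}$$

*The noise.* By (2.3) and $H(X_u)\ge H(X_0)$,
$$\mathcal E(X_0)-\mathcal E_{i+1}\ge\int_0^{h_i}\big(\mathbb E|s_{X_u}|^2-\mathbb E\Delta U(X_u)\big)\,du.$$
Set $h_k=0$. On $(0,h_i-h_{i+1})$ we bound the integrand below by $-\lambda p$. On the remaining interval we use Lemma 3.3 with $r=h_i-u$. This gives
$$\mathcal E(X_0)-\mathcal E_{i+1}\ge h_{i+1}\big(\tfrac12J_{i+1}-q_{i+1}\big)-h_{i+1}^2\lambda^2p-(h_i-h_{i+1})\lambda p.\tag{3.9}$$

*Summation.* Add (3.8) and (3.9) over $i<k$. All terms $h_iq_i$ cancel except $h_0q_0$. By (3.2), $J_0=p/\sigma^2+2q_0-c_0$, so $h_0q_0\ge\frac12h_0J_0-\frac p2$. Also $\sum(h_i-h_{i+1})\lambda p=h_0\lambda p\le\frac p2$. Therefore
$$\tfrac12\sum h_iJ_i\le\mathcal E_0-\mathcal E_k+p+\sum h_i^2\Big(2\lambda^2p+\tfrac\lambda2(c_i+\kappa^2)\Big).$$
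By (3.2) again, $\frac12\lambda h_i^2c_i\le\frac14h_iJ_i+h_i^2\lambda^2p$. Move the $J_i$ terms to the left, multiply by $4$, and use $2\lambda\kappa^2\le\lambda^2p+\kappa^4$. □

We can now state the main theorem. Put
$$t=\sum_{i<k}\theta_i,\qquad F_0=\mathbb EF_D(\Theta_0),\qquad\rho_k=\max\Big\{1,\frac{\mathbb E|\Theta_k|^2}{p\sigma^2}\Big\},$$
$$K_k=\beta F_0+p(1+\log\rho_k)+(\Lambda^2p+\beta^2\nu^4)\sum_{i<k}\theta_i^2.$$
These quantities refer to training on $D$ and do not depend on $T$.

**Theorem 3.5** (Approximate Rating Impossibility for Noisy SGD). *Assume (A1) and (A2). Let $\tau(w)=Tw$ be any linear map of $\mathbb R^d$, and let $\varepsilon=\|T^\top T-I\|$.*

*(i) For every word $w$,*
$$\mathrm{TV}\big(L(\tau(D),\tau(w)),\,L(D,w)\big)\le5\varepsilon\sqrt{K_k}.$$

*(ii) If $\tau(D)=D$, then for every word $w$,*
$$\mathrm{TV}\big(L(D,\tau(w)),\,L(D,w)\big)\le5\varepsilon\sqrt{K_k}.$$

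*Both bounds also hold for the joint law of the ratings of any finite list of words. Moreover,*
$$\rho_k\le2+\frac{4pt/\beta+3tF_0+3t^2(\nu^2+\Lambda p/\beta)}{p\sigma^2}.\tag{3.10}$$

*Proof.* Since $K_k\ge1$, parts (i) and (ii) are trivial when $\varepsilon>\frac14$. Suppose $\varepsilon\le\frac14$.

Let $S$ be the linear map $(B,C)\mapsto(B,CT)$, so that $F_{\tau(D_i)}=F_{D_i}\circ S$. The matrix $Q=SS^\top$ acts by $(B,C)\mapsto(B,CT^\top T)$, and hence $\|Q-I\|=\varepsilon$. If $\Theta_i'$ is the run on $\tau(D)$, the chain rule shows that $S\Theta_i'$ has the law of $z_i'$ in (3.1). The ratings $L(D,w)$ and $L(\tau(D),\tau(w))$ are the same function of $\Theta_k$ and of $S\Theta_k'$, respectively. It therefore suffices to bound $\mathrm{TV}(z_k,z_k')$.

If $\mu_1,\dots,\mu_p$ are the eigenvalues of $Q$, then
$$\mathrm{KL}(z_0\|z_0')=\tfrac12\sum_j\big(\mu_j^{-1}-1+\log\mu_j\big)\le\tfrac12p\varepsilon^2.$$
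Propositions 3.2 and 3.4 now give
$$\mathrm{KL}(z_k\|z_k')\le\varepsilon^2\Big[12(\mathcal E_0-\mathcal E_k)+13p+44(\lambda^2p+\kappa^4)\sum h_i^2\Big].$$
The centred isotropic Gaussian maximizes entropy for a given second moment, and $U\ge0$. Hence $\mathcal E_0-\mathcal E_k\le\beta F_0+\frac p2\log\rho_k$. It follows that $\mathrm{KL}(z_k\|z_k')\le44\varepsilon^2K_k$, and Pinsker's inequality proves (i).

If $\tau(D)=D$, uniform batches from the two datasets have the same law. So do the two runs, and (ii) follows.

For (3.10), let $\bar h=\sum h_i=t/\beta$. By (3.7), $h_i\lambda\le\frac12$ and $|\Delta U|\le\lambda p$,
$$\mathbb EU(z_{i+1})\le\mathbb EU(z_i)-\tfrac34h_ic_i+\tfrac14h_i\kappa^2+h_i\lambda p.$$
Summing and using $U\ge0$, we obtain
$$\sum h_i\,\mathbb E|\nabla U_i(z_i)|^2\le\sum h_i(c_i+\kappa^2)\le\tfrac43\big(\beta F_0+\bar h(\kappa^2+\lambda p)\big).$$
Now $z_k$ is a $\mathcal N(0,(\sigma^2+2\bar h)I)$ vector minus $\sum h_i\nabla U_i(z_i)$. By the Cauchy–Schwarz inequality,
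$$\mathbb E|z_k|^2\le2p(\sigma^2+2\bar h)+3\bar h\big(\beta F_0+\bar h(\kappa^2+\lambda p)\big),$$
which gives (3.10). □

**Remark 3.6.** Fix everything except $k$ and $T$. By (3.10), steps $\theta_i=O(i^{-1/2})$ give $K_k=O(\log k)$, and steps $\theta_i=O(1/i)$ give $K_k=O(\log\log k)$. Constant steps give $K_k=O(k)$. If ratings lie in $[0,1]$, part (ii) also bounds the difference of the expected ratings.

**Remark 3.7.** Consider an unregularized tanh network of any depth, with sigmoid output and cross-entropy loss. Its first two derivatives are bounded, uniformly in $C$, when $B$ is bounded. Replace $B$ in the model by a smooth compactly supported function of $B$ that is the identity on an open ball. Then (A1) holds, and the two runs agree until $B_i$ leaves the ball. So part (ii) holds for the original network, with the constants of the modified one, after adding twice the probability of leaving the ball by step $k$.

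## 3.2 Noisy One-Hot Encodings

Take an alphabet of $n$ letters, encoded by the columns of $V=I+s\Gamma$, where $s\ge0$ and $\Gamma$ has independent standard Gaussian entries. Two-letter words are encoded by concatenation. Fix a rated list of words that is unchanged when Y and Z are exchanged in the second position. Let $D_V$ be its encoding, and let $D_I$ be its one-hot encoding.

Such a list may omit Y and Z entirely, as in [11]. It may also contain *every* word except YY, YZ, ZY and ZZ, rated by the identity rule. In that case both letters are seen in training, and the exchange permutes the data.

**Corollary 3.8.** *Assume (A1) and (A2) for $D_I$, and let $K_k$ be the corresponding constant. With $\mathrm{TV}$ taken over the training randomness for fixed $V$,*
$$\mathbb E_\Gamma\,\mathrm{TV}\big(L(D_V,\mathrm{YY}),\,L(D_V,\mathrm{YZ})\big)\le60\,s\sqrt{nK_k}.$$
*In particular, let $\theta_i=O(i^{-1/2})$ and keep the other parameters fixed as $s\to0$. Then reaching any fixed positive separation requires $k\ge\exp(\Omega(s^{-2}))$.*

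*Proof.* For $D_I$ the exchange is orthogonal, so by Theorem 3.5(ii) the two one-hot ratings have the same law. Apply Theorem 3.5(i) with $T=\operatorname{diag}(V,V)$ to each of the two words. The triangle inequality bounds the distance by $10\|V^\top V-I\|\sqrt{K_k}$.

If $s\|\Gamma\|\le1$, this is at most $30s\|\Gamma\|\sqrt{K_k}$. Otherwise the latter bound exceeds $1$ and holds trivially. Finally, $\mathbb E\|\Gamma\|\le2\sqrt n$ [16, Theorem 7.3.1]. The last claim follows from Remark 3.6. □

## 3.3 Sharpness

The logarithm in Theorem 3.5 comes from the entropy that the parameters gain as they diffuse. The next example converts that entropy into a bias in the ratings.

For $0<\eta\le1$, define the shear $T_\eta$ on $\mathbb R^2$ by $T_\eta e_1=e_1+\eta e_2$ and $T_\eta e_2=e_2$. Its distance from orthogonality satisfies $\eta\le\varepsilon\le2\eta$.

**Theorem 3.9** (Matching Lower Bound). *There are absolute constants $c_*,C_*,k_0>0$ with the following property. Let $p\ge3$, $k\ge k_0$, $\beta=\sigma=1$ and $\theta_i=1/(4\sqrt{i+1})$. There are a $p$-parameter model, a loss and a dataset, depending on $p$ and $k$, that satisfy (A1) and (A2) with $\Lambda=2$, $\nu=0$, $F_0\le p/4$ and $K_k\le C_*p\log k$. For every $\tau=T_\eta$, they satisfy $\tau(D)=D$ and*
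$$\mathrm{TV}\big(L(D,\tau(e_1)),L(D,e_1)\big)\ge c_*\min\big\{1,\varepsilon\sqrt{p\log k}\big\}.$$

*Proof.* Let $n=p-2$, $B=v\in\mathbb R^n$ and $C=(x,y)$. Put $t_i=\sum_{j<i}\theta_j$. Then $t=t_k$ lies in $[\sqrt k/4,\sqrt k/2]$, and we may assume that it is large. Define
$$b=\sqrt{nt\log t},\qquad\psi(v)=\frac n6\log\frac{1+|v|^2/n}{1+|v|^2/(nt)},\qquad\Phi(v,u)=\tfrac12\psi(v)\tanh(u/b).$$
Take $D=\{(e_2,1)\}$, $\ell(\hat r,r)=-r\hat r$ and $\mathcal R=\psi$. Then
$$F_D=\psi(v)\big(1-\tfrac12\tanh(y/b)\big)\ge0.$$
Direct computation gives
$$0\le\psi\le\min\Big\{\frac{n\log t}6,\frac{|v|^2}6\Big\},\qquad\|\nabla^2\psi\|\le\frac23,\qquad\nabla\psi=\alpha(v)v,\quad0\le\alpha(v)\le\frac1{3(1+|v|^2/n)}.$$
In particular $|\nabla\psi|\le\sqrt n/6$. The $vv$, $vy$ and $yy$ blocks of $\nabla^2F_D$ therefore have norms at most $1$, $\frac1{12}$ and $\frac1{12}$. So $\Lambda=2$ is admissible and $F_0\le n/4$. The bound on $K_k$ follows from (3.10).

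*The vector $v$ spreads out.* We have $v_{i+1}=(1-\theta_i\alpha_i)v_i+\sqrt{2\theta_i}\,\xi$, with $0\le\alpha_i\le\frac12$ and $\alpha_i|v_i|^2\le n/2$. For a fixed vector $m$,
$$\mathbb E|m+\sqrt{2\theta}\,\xi|^4=|m|^4+4\theta(n+2)|m|^2+4\theta^2n(n+2).$$
Induction therefore gives
$$n(1+t_i)\le\mathbb E|v_i|^2\le n(1+2t_i),\qquad\mathbb E|v_i|^4\le n(n+2)(1+2t_i)^2.$$
If $t_i\ge t/2$, the Paley–Zygmund inequality shows that $|v_i|^2\ge nt/4$ with probability at least $\frac1{48}$. On this event, $\psi(v_i)\ge\frac n6\log(t/5)\ge\frac n{12}\log t$.

*The coordinate $y$ drifts.* Write $y_i=G_i+A_i$. Here $G_i\sim\mathcal N(0,1+2t_i)$ is the initial value plus the accumulated noise, and
$$A_i=\sum_{j<i}\frac{\theta_j}{2b}\,\psi(v_j)\operatorname{sech}^2(y_j/b)\in[0,b/12].$$
For large $t$ we have $P(|G_i|>b)\le3/\log t\le\frac1{96}$. When $|G_i|\le b$, we have $\operatorname{sech}^2(y_i/b)\ge\frac13$. Thus, for $t_i\ge t/2$,
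$$\mathbb E\big[\psi(v_i)\operatorname{sech}^2(y_i/b)\big]\ge\frac1{96}\cdot\frac{n\log t}{36}.$$
The steps $\theta_i$ with $i<k$ and $t_i\ge t/2$ sum to at least $t/4$. Hence $\mathbb EA_k\ge2\delta b$ for an absolute constant $\delta>0$. Since $A_k\le b$, it follows that $P(A_k\ge\delta b)\ge\delta$.

*The ratings detect the drift.* Let $\varsigma^2=1+2t$. The coordinate $x_k\sim\mathcal N(0,\varsigma^2)$ is independent of the paths of $v$ and $y$. Almost surely, the ratings of $e_1$ and $\tau(e_1)$ have the signs of $x_k$ and $x_k+\eta y_k$. With $\Psi$ the standard normal distribution function, the symmetry of $G_k$ gives
$$P(x_k+\eta y_k>0)-P(x_k>0)=\mathbb E\Big[\Psi\Big(\frac{\eta(G_k+A_k)}\varsigma\Big)-\Psi\Big(\frac{\eta G_k}\varsigma\Big)\Big].$$
The integrand is nonnegative. Choose an absolute constant $M$ with $P(|G_k|>M\varsigma)\le\delta/2$. With probability at least $\delta/2$, both $A_k\ge\delta b$ and $|G_k|\le M\varsigma$ hold. The integrand is then at least $\Psi'(M+1)\min\{1,\eta\delta b/\varsigma\}$. Since $b/\varsigma$ is of order $\sqrt{p\log k}$, the theorem follows. □

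**Remark 3.10.** The term $\beta F_0$ is also needed. Take $C=(x,y)$, $\Phi(u)=u$, $\ell=\frac12(\hat r-r)^2$ and $D=\{(e_2,a)\}$, with $a\ge\beta^{-1/2}$. Let $\sigma^2=1/\beta$, $k=1$ and $\theta_0=\frac12$. Then $x_1\sim\mathcal N(0,2/\beta)$ and $y_1\sim\mathcal N(a/2,5/(4\beta))$ are independent. Comparing the signs of $x_1$ and $x_1+\eta y_1$ gives a distance of at least a constant times $\min\{1,\eta a\sqrt\beta\}$. Both $K_1$ and $\beta F_0$ are of order $\beta a^2$.

## 3.4 Training Without Noise

We finally show that the constant in Theorem 2.1 must grow exponentially, and that random initialization does not change this. The example first erases the initial randomness and then amplifies the asymmetry.

**Theorem 3.11** (Exponential Growth Without Noise). *Let $0<\theta\le\frac18$ and $t=k\theta\ge34$. There are a three-parameter model, a loss, a four-point dataset $D$, a word $w$ and a linear map $\tau$, all depending on $t$, with $\tau(D)=D$ and the following properties.*

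*(i) $\Phi$ is $5$-Lipschitz, $|\nabla F_D|\le4$, $\|\nabla^2F_D\|\le4$ and $0\le F_D\le7t$.*

*(ii) $\|T^\top T-I\|_F\le3e^{-t/24}$.*

*(iii) Run $k$ steps of noiseless full-batch gradient descent with step $\theta$, starting from $\mathcal N(0,\sigma^2I)$ with any $0\le\sigma\le\frac14$. With probability at least $0.99$, we have $L(D,w)\ge0.9$ and $L(D,\tau(w))\le-3$.*

*Proof.* Let $\gamma=t/24\ge1.4$ and $\eta=e^{-\gamma}\le\frac14$. Set
$$w=\begin{pmatrix}1\\0\end{pmatrix},\qquad w_0=\begin{pmatrix}\eta\\1\end{pmatrix},\qquad T=\begin{pmatrix}-1&2\eta\\0&1\end{pmatrix},$$
$$D=\{(w,1),(-w,1),(w_0,1),(-w_0,-1)\}.$$
Then $Tw=-w$ and $Tw_0=w_0$, so $\tau(D)=D$. Also $\|T^\top T-I\|_F=2\eta\sqrt{2+4\eta^2}\le3\eta$, which proves (ii).

Let $M=1+\frac32t$, and choose two $C^2$ functions as follows.

- $\omega$ is odd, equals the identity on $[-M,M]$, and is constant beyond $M+2$. It satisfies $0\le\omega'\le1$ and $|\omega''|\le1$.
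- $a$ is nonincreasing, equals $1$ up to $3\gamma+1$, and equals $-1$ from $3\gamma+9$ on. It satisfies $|a'|\le\frac12$ and $|a''|\le1$.

With $B=b\in\mathbb R$ and $C\in\mathbb R^{1\times2}$, take
$$\Phi(b,u)=2\omega(u)+2a(b)\cos u,\qquad\ell(\hat r,r)=-r\hat r,\qquad\mathcal R(b)=1+2\sup|\omega|-\omega(b).$$
In terms of $x=Cw$ and $y=Cw_0$,
$$F_D=1+2\sup|\omega|-\omega(b)-\omega(y)-a(b)\cos x.$$
The bounds on $\omega$ and $a$ give (i).

With probability at least $0.99$, we have $|b_0|,|x_0|,|y_0|\le1$, and we work on this event. Each of these variables moves by at most $\frac32\theta$ per step, so all three stay in $[-M,M]$. The iteration is therefore
$$x_{i+1}=x_i+\theta\big(\eta-a(b_i)\sin x_i\big),\qquad b_{i+1}=b_i+\theta\big(1+a'(b_i)\cos x_i\big).$$

*Contraction.* For $i\theta\le3\gamma$ we have $b_i=b_0+i\theta$ and $a(b_i)=1$. On $[-1,\eta/2]$ we have $\eta-\sin x\ge\frac34(\eta-x)$. So, while $x_i<\eta/2$, the difference $\eta-x_i$ is multiplied by at most $1-\frac34\theta$ per step. Since $\frac54e^{-\frac34(3\gamma-\theta)}<\eta/2$, we reach $x_i\ge\eta/2$ by time $3\gamma$. The update is increasing in $x_i$ and, whatever the value of $a(b_i)$, sends $\eta/2$ above itself. Hence $x_i\ge\eta/2$ from then on.

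*Expansion.* The variable $b_i$ gains at least $\theta/2$ per step, so $a(b_i)=-1$ once $i\theta\ge6\gamma+20$. After that, $x_{i+1}\ge(1+\frac34\theta)x_i\ge e^{2\theta/3}x_i$ while $x_i\le1$, and the interval $[1,\infty)$ is invariant. Thus $x_i\ge1$ by time
$$6\gamma+20+\tfrac32(\gamma+\log2)+2\theta\le24\gamma=t.$$

The functions $x\pm\cos x$ are nondecreasing. We conclude that
$$L(D,w)=2(x_k-\cos x_k)\ge0.9,\qquad L(D,\tau(w))=-2(x_k+\cos x_k)\le-3.\qquad\square$$

In this example the two noiseless ratings are at total variation distance at least $0.98$. If we take $\sigma=\frac14$ and add noise with any $\beta\ge2$, Theorem 3.5 reduces that distance to $O(\sqrt{\beta t}\,e^{-t/24})$.

# Chapter 4. Conclusions

How long approximate impossibility lasts depends on the optimizer's noise. Without noise, a defect $\varepsilon$ in orthogonality can become a full separation after $O(\log(1/\varepsilon))$ steps of constant size. With Gaussian noise, under (A1) and (A2), the separation is controlled by the free energy released in training, up to a term in $\sum\theta_i^2$. For steps proportional to $i^{-1/2}$ and fixed problem constants, a constant separation then takes $\exp(\Omega(\varepsilon^{-2}))$ steps. Theorem 3.9 shows that the order of this exponent cannot be improved.

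## 4.1 Open Problems

Our upper bound needs bounded Hessians, so it does not cover ReLU networks. It also excludes Adam and weight decay on the first layer. For these, transforming the data is no longer just a constant preconditioning of the same loss.

We have shown that the terms $\beta F_0$ and $p\log\rho_k$ in $K_k$ are attained. We have not shown that the term in $\sum\theta_i^2$ is optimal, and a higher power of the step size may suffice.

Finally, the models in Theorems 3.9 and 3.11 were built for the purpose. It remains open whether standard architectures attain either rate, and when minibatch noise alone can replace the added Gaussian noise.
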